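# ON HIGH-ORDER APPROXIMATION TO CONVEX BOUNDARIES USING REGULAR GRIDS OF TYPICAL WIDTH

Claude

*Autonomous unpublished manuscript*

A boundary is observed only through the colors of the vertices of a square grid of edge width $n^{-1}$. Hall and Raimondo (1998) obtained an $L^1$ rate close to $n^{-4/3}$ for curves without points of inflection. They suggested that $\gamma$ derivatives should yield $n^{\varepsilon-2\gamma/(\gamma+1)}$, essentially the rate for a random design. We prove this for every $\gamma>2$, on average over real values of $n$. The boundary is uniformly convex and is neither shifted nor rotated. The grid is exactly regular, and has one fixed vertex lying above all tangents to the boundary. Local polynomials come within a logarithmic factor of $n^{-2\gamma/(\gamma+1)}$, and a global estimator removes that factor, even in the presence of noise. In $d\ge3$ dimensions the minimax rate, in the same average sense, is $n^{-\min\{2,\,d\gamma/(\gamma+d-1)\}}$, up to a power of $\log n$ when the two exponents coincide. Thus the grid keeps pace with a random design up to smoothness $2(d-1)/(d-2)$, and no further. We claim no upper bound for an individual $n$, or for integer $n$.

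*Key words and phrases.* Digital image, lattice points, local polynomial smoothing, $L^1$ metric, minimax rate, pixel grid, polar body.

## 1. Introduction.

1.1. *Regular and random designs.* Let a hypersurface $y=g(x)$ in $\mathbb R^d$ separate a white region from a black one, and suppose the color is recorded at about $n^d$ points. If the points are random and $g$ has $\gamma$ derivatives, the optimal rate for estimating $g$ in $L^1$ is

$$n^{-d\gamma/(\gamma+d-1)}. \tag{1.1}$$

See Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Images, however, are recorded on regular grids. There a flat boundary can be moved through a distance $n^{-1}$ without changing the data, so smoothness alone is of no help.

Hall and Raimondo (1998) showed that curvature does help. In the plane, local linear approximation to a twice-differentiable curve with nonvanishing curvature has $L^1$ error $O\{(n^{-1}\log n)^{4/3}\}$. This nearly matches (1.1) for $\gamma=2$. The corresponding exponent $2d/(d+1)$ in higher dimensions appears in work of Bárány and Larman (1998) on the convex hull of the lattice points in a ball. In their Remark 2.8, Hall and Raimondo proposed that local polynomials should nearly match (1.1) for larger $\gamma$ too. Their proof used continued fractions, and they pointed to the lack of a comparable theory for polynomials as the obstacle.

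1.2. *Summary of results.* We treat the edge width $n^{-1}$ as a real parameter, fix a uniformly convex boundary, and average the error over $N\le n\le2N$. The origin, which is a vertex of every grid, is assumed to lie above all tangent planes. Each estimator uses the data from one grid only.

In this setting the proposed planar rate holds for every $\gamma>2$. Theorem 2.1 establishes it for the estimator that Hall and Raimondo had in mind. Theorems 2.2 and 2.3 show that, for all $d\ge2$, the minimax order of the averaged error is

$$N^{-d\gamma/(\gamma+d-1)}+N^{-2}. \tag{1.2}$$

The upper and lower bounds differ only by a constant, except for a logarithmic factor when $d\ge3$ and $\gamma=2(d-1)/(d-2)$. The second term never matters in the plane. For three-dimensional images it means that derivatives up to the fourth improve the exponent, and further derivatives do not.

We also treat much shorter ranges of $n$. For planar curves with $\gamma\le3$, any interval of unit length suffices. Dispensing with the average altogether would, for $\gamma>3$, improve a classical bound for gaps between sums of two squares; see Remark 2.5.

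1.3. *Connection with lattice point problems.* The rate (1.1) requires that most thin slabs along the boundary contain a vertex as soon as their volume is a large multiple of $n^{-d}$. We prove this through a variance bound, Theorem 2.4, for the number of lattice points in a small cap of a thin convex shell.

Under random translation, such variances can be computed from Parseval's identity. See Kendall (1948), Cheng, Lebowitz and Major (1994) and Colzani, Gariboldi and Gigante (2018). Under dilation the Fourier modes are not orthogonal, and one must count pairs of lattice points whose dual norms nearly agree. Iosevich, Sawyer and Seeger (2002, 2007) used this reduction to bound the mean square discrepancy of a whole convex body, and in the first of these papers they played the body off against its polar. The device of iterating Poisson summation and duality, relaxing the tolerance at each step, comes from Robert and Sargos (2006) and Huang (2020). For the sphere in $\mathbb R^3$, small-scale variances have been studied by arithmetic methods; see Humphries and Radziwiłł (2022).

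Our contribution to this method is to run the iteration within caps of a fixed small angle $\eta$. Duality preserves the angle, and reduces a counting problem at radius $D$ to one at radius $(D\eta)^{d-1}$. When the first term in (1.2) dominates by a power of $N$, the process stops after a bounded number of steps, so that only a constant is lost. It also needs smoothness only at scale $\eta$, which allows us to cover the whole Hölder class. For $d\ge3$ the map $D\mapsto(D\eta)^{d-1}$ has a fixed point, and this is where the two terms in (1.2) change places.

## 2. Approximation on grids of typical width.

Let $d\ge2$, $m=d-1$ and $\mathscr I=[0,1]^m$, and write $\|\cdot\|$ for the norm in $L^1(\mathscr I)$. Fix $\gamma>2$ and $B\ge1$, and let $k$ be the largest integer strictly less than $\gamma$. Let $\mathscr H$ be the class of functions on $\mathbb R^m$ whose derivatives of orders $0,\dots,k$ are bounded by $B$, and whose derivatives of order $k$ are Hölder continuous with exponent $\gamma-k$ and constant $B$. Let $\mathscr G$ consist of those $g\in\mathscr H$ for which

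$$D^2g(x)\ge B^{-1}\mathrm{Id},\qquad x\cdot\nabla g(x)-g(x)\ge B^{-1}\qquad\text{for all }x\in\mathscr I. \tag{2.1}$$

For real $n\ge1$, the vertices are the points $(x,y)\in n^{-1}\mathbb Z^d$ with $x\in\mathscr I$. A vertex is white if $y\le g(x)$, and black otherwise. Given $1\le M\le N$, put

$$\operatorname{Av}\phi_n=M^{-1}\int_N^{N+M}\phi_n\,dn .$$

In upper bounds this may be read as an outer integral. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $\gamma$ and $B$.

REMARK 2.1. *Position of the origin.* The second condition in (2.1) says that the origin lies above every tangent plane. It holds, for some $B$, when the graph is part of the lower boundary of a convex object with the origin in its interior. Moreover, any $g\in\mathscr H$ satisfies it after a large integer has been subtracted and $B$ has been enlarged. For integer $n$ that operation merely relabels the vertices. Concave boundaries are handled by reflection.

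We start with $d=2$ and the estimator proposed by Hall and Raimondo (1998). Given a bandwidth $h$ and a point $t\in\mathscr I$, choose any polynomial $p$ of degree at most $k$ that minimizes the number of wrongly colored vertices with $|x-t|\le h$. Put $\bar g_n(t)=p(t)$.

THEOREM 2.1. *Let $d=2$. For all $g\in\mathscr G$, $N\ge C$, $1\le M\le N$ and $C/N\le h\le\frac12$,*

$$\operatorname{Av}\|\bar g_n-g\|\le C\bigl\{h\,(Nh)^{-2}\log N+h^\gamma+N^{-3/2}M^{-1/2}\bigr\}. \tag{2.2}$$

REMARK 2.2. *The proposed rate.* Take $M=N$ and $h=(N^{-2}\log N)^{1/(\gamma+1)}$. The bound is then of order $(N^{-2}\log N)^{\gamma/(\gamma+1)}$. Apply Markov's inequality on each dyadic interval. It follows that for every $g\in\mathscr G$ there is a set of real numbers of density zero, depending on $g$, outside which

$$\|\bar g_n-g\|=O\bigl(n^{\varepsilon-2\gamma/(\gamma+1)}\bigr)\qquad\text{for all }\varepsilon>0 .$$

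Hall and Raimondo arrived at this rate from a tentative bound, their (2.9), whose dependence on $h$ differs from that in (2.2). We prove the rate, not that intermediate bound.

Next we allow general $d$ and noisy data. At each vertex $v=(x,y)$ with $|y|\le B$ we observe $Y_v=\mu_v+\varepsilon_v$. The unknown intensity $\mu_v$ lies in $[B^{-1},B]$ if $v$ is white, and in $[-B,-B^{-1}]$ if $v$ is black. The errors are independent, and

$$E\exp(s\varepsilon_v)\le\exp(Bs^2)\qquad\text{for }|s|\le B^{-1}. \tag{2.3}$$

Noiseless data correspond to $Y_v=\pm1$.

We use a sieve estimator, of the kind familiar for random designs. Let $\mathscr N_n\subset\mathscr H$ be a smallest net for $\mathscr H$ of radius $n^{-d\gamma/(\gamma+m)}$, in the supremum norm on $\mathscr I$. Let $\hat g_n$ maximize $\sum_{v:\,y\le f(x)}Y_v$ over $f\in\mathscr N_n$. Put $\gamma_*=2(d-1)/(d-2)$, with $\gamma_*=\infty$ when $d=2$.

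THEOREM 2.2. *Let $d\ge2$, and define*

$$\tau_0=\Lambda\,N^{-d\gamma/(\gamma+d-1)}+N^{-2}(N/M)^{1/d},$$

*where $\Lambda=1$ if $\gamma\ne\gamma_*$, and $\Lambda=(\log N)^C$ if $\gamma=\gamma_*$. For all $g\in\mathscr G$, $N\ge C$ and $1\le M\le N$,*

$$\operatorname{Av}E\|\hat g_n-g\|\le C\tau_0 .$$

*Also, $\operatorname{Av}\sup_f\|f-g\|\le C\tau_0$, where the supremum is over all $f\in\mathscr H$ that produce the same colors as $g$ on the grid of width $n^{-1}$.*

THEOREM 2.3. *Let $B$ be sufficiently large in terms of $d$ and $\gamma$. For $N\ge C$, $1\le M\le N$ and any measurable family of estimators $\tilde g_n$, each based on the noiseless data for width $n^{-1}$,*

$$\sup_{g\in\mathscr G}\operatorname{Av}E\|\tilde g_n-g\|\ge c\bigl\{N^{-d\gamma/(\gamma+d-1)}+N^{-2}\bigr\}.$$

REMARK 2.3. *Saturation.* With $M=N$, these two theorems give (1.2). The source of the second term is that squared distances between lattice points are integers, so that the radius of a sphere centered at a vertex cannot be determined beyond order $n^{-2}$. Theorem 2.2 shows that, for typical widths, no boundary in $\mathscr G$ conceals an arithmetic obstruction with a worse exponent.

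REMARK 2.4. *Short ranges of widths.* In the plane, Theorem 2.2 gives the optimal rate whenever $M\ge\max\{1,N^{(\gamma-3)/(\gamma+1)}\}$. For example, a curve in $\mathscr G$ with $\gamma=3$ is recovered with average error $O(N^{-3/2})$ over every interval $[N,N+1]$.

REMARK 2.5. *The difficulty of individual widths.* Suppose some estimator had error $O(n^{\varepsilon-2\gamma/(\gamma+1)})$ for every integer $n$, uniformly over $\mathscr G$, with $d=2$ and $B$ large. Let $[X,X+G]$ contain no sum of two squares, and choose an integer $n$ close to $2X^{1/2}/5$. Circular arcs centered at the origin, with radii $X^{1/2}/n$ and $(X+G)^{1/2}/n$, give identical data. Their distance apart is of order $G/n^2$. Hence $G=O(X^{\varepsilon+1/(\gamma+1)})$. For $\gamma>3$ this would improve the exponent $\frac14$ of Bambah and Chowla (1947), which to our knowledge is still the best available.

Finally we state the result on which the upper bounds rest. Fix constants $A_0,A_1,\ldots\ge1$. We call $\rho$ an *$\eta$-regular gauge* if it is positive and smooth on $\mathbb R^d\setminus\{0\}$, if $\rho(sz)=s\rho(z)$ for $s>0$, and if $F=\frac12\rho^2$ satisfies, on the unit sphere,

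$$D^2F\ge A_1^{-1}\mathrm{Id},\qquad|D^iF|\le A_i\,\eta^{2-i}\quad(i\ge2). \tag{2.4}$$

Put $\Sigma=\{\rho=1\}$ and $z^\circ=z/\rho(z)$. Let $\sigma$ be the measure on $\Sigma$ for which Lebesgue measure is $r^m\,dr\,d\sigma(\omega)$ in the coordinates $z=r\omega$. It is comparable to surface area.

Fix a smooth probability density $\psi$ supported in $[-\frac14,\frac14]$, with $\psi\ge1$ on $[-\frac18,\frac18]$. Fix also a smooth function $w:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to 1 on the ball of radius $\frac12$. For $\theta\in\Sigma$, define

$$Z(r,\theta)=\frac1{\delta\eta^m}\sum_{z\in\mathbb Z^d\setminus\{0\}}\rho(z)^{-m}\,\psi\Bigl(\frac{\rho(z)-r}\delta\Bigr)\,w\Bigl(\frac{z^\circ-\theta}\eta\Bigr),$$

$$\bar Z(\theta)=\frac1{\eta^m}\int_\Sigma w\Bigl(\frac{\omega-\theta}\eta\Bigr)\,d\sigma(\omega).$$

Thus $Z$ is a normalized count of lattice points in a cap of angle $\eta$ and thickness $\delta$, and $\bar Z\asymp1$ is the value predicted by volume.

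THEOREM 2.4. *Let $\rho$ be an $\eta$-regular gauge, and let $J\subset[N/A_0,A_0N]$ be an interval of length $M\ge1$. Suppose $N^{-1}\le\eta\le\eta_0$ and $0<\delta\le1$. Then*

$$V:=\frac1M\int_J\int_\Sigma\{Z(r,\theta)-\bar Z(\theta)\}^2\,d\sigma(\theta)\,dr\le C\,\frac{W+M^{-1}(\eta/\delta)^m}{\delta(N\eta)^m}, \tag{2.5}$$

*where we may take*

(a) *$W=C_\epsilon$ if $\eta^m\delta^{1-m}\le\delta^\epsilon$, for any given $\epsilon>0$;*

(b) *$W=\eta^m\delta^{1-m}+(\log\eta^{-1})^C$ if $d\ge3$.*

*Here $\eta_0>0$ and $C$ depend only on $d$, $\psi$, $w$ and the $A_i$, and $C_\epsilon$ depends also on $\epsilon$.*

REMARK 2.6. *Comparison with a Poisson process.* The cap has volume of order $\delta(N\eta)^m$. So when the numerator in (2.5) is bounded, the variance is at most a constant multiple of its value for Poisson points. This includes caps of bounded volume.

## 3. Technical arguments.

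PROOF OF THEOREM 2.4. In this proof, constants have the dependence stated in the theorem. The letter $j$ denotes an arbitrarily large fixed integer, on which they may also depend.

Define the dual gauge by $\rho^*(\xi)=\max_{\omega\in\Sigma}\xi\cdot\omega$, and let $\omega_\xi$ be the point where the maximum is attained. The function $F^*=\frac12(\rho^*)^2$ is the Legendre transform of $F$. Hence $\nabla F^*$ is the inverse of the bi-Lipschitz map $\nabla F$, and $D^2F^*=(D^2F)^{-1}\circ\nabla F^*$. Repeated differentiation of this identity shows that $\rho^*$ is $\eta$-regular too, after the $A_i$ have been enlarged. The dual of $\rho^*$ is $\rho$, so only these two gauges will occur. Since $\omega_\xi=\nabla F^*\{\xi/\rho^*(\xi)\}$,

$$|\omega_\xi-\omega_{\xi'}|\asymp\bigl|\xi/\rho^*(\xi)-\xi'/\rho^*(\xi')\bigr|. \tag{3.1}$$

For $K\ge1$, put $\mathscr A_K=\{z\in\mathbb Z^d:K\le|z|<2K\}$ and

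$$P_\rho(K,\delta)=K^{-d}\,\#\bigl\{(z,z')\in\mathscr A_K^2:\ |\rho(z)-\rho(z')|\le\delta,\ |z^\circ-z'^\circ|\le\eta\bigr\}.$$

We need two elementary facts. First, for $\delta\le1$,

$$c\le P_\rho(K,\delta)\le C(1+K\eta)^m. \tag{3.2}$$

The lower bound comes from $z=z'$. For the upper bound, note that given $z$, the point $z'$ lies within a bounded distance of a piece of convex surface of diameter $O(K\eta)$.

Second, there is a *doubling property*: multiplying the radial and angular tolerances by $L_1,L_2\ge1$ multiplies the number of pairs by at most $CL_1L_2^m$. To see this, partition the radial axis into intervals whose length is the radial tolerance. Partition $\Sigma$ into the Voronoi cells of a maximal set separated by half the angular tolerance. Let $n_1,n_2,\ldots$ be the numbers of points of $\mathscr A_K$ in the product cells. The original count is at least $\sum n_i^2$. Under the enlarged tolerances each cell interacts with $O(L_1L_2^m)$ cells, and $2n_in_{i'}\le n_i^2+n_{i'}^2$.

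LEMMA 3.1. *Under the conditions of Theorem 2.4,*

$$V\le\frac C{\delta(N\eta)^m}\ \sup_{K\ge1}\ (1+\delta K)^{-j}\,P_{\rho^*}(K,M^{-1}).$$

PROOF. Write $e(t)=\exp(2\pi it)$. By Poisson summation, $Z-\bar Z=\sum_{\xi\in\mathbb Z^d\setminus\{0\}}T_\xi$, where

$$T_\xi(r)=\int\psi(v)\,I_\xi(r+\delta v)\,dv,\qquad I_\xi(r)=\eta^{-m}\int_\Sigma w\Bigl(\frac{\omega-\theta}\eta\Bigr)e(-r\xi\cdot\omega)\,d\sigma(\omega).$$

Let $\nu$ be the outer unit normal at $\theta$. Since $T_{-\xi}=\overline{T_\xi}$, it suffices to keep one member of each pair $\pm\xi$, chosen so that $\xi_\nu:=\xi\cdot\nu\ge0$. For $K=1,2,4,\ldots$, let $V_K$ be the version of $V$ in which the integrand is $|\sum T_\xi|^2$, the sum being over the retained $\xi\in\mathscr A_K$. Then $V^{1/2}\le2\sum_KV_K^{1/2}$.

Take a retained $\xi\in\mathscr A_K$, and put $\xi_T=\xi-\xi_\nu\nu$ and $s=|\omega_\xi-\theta|$. The Gauss map of $\Sigma$ is bi-Lipschitz and $\xi_\nu\ge0$, so $|\xi_T|\asymp Ks$. Near $\theta$, parametrize $\Sigma$ by

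$$\omega(u)=\theta+\eta u-\eta^2\varphi(u)\nu,\qquad u\perp\nu .$$

By (2.4) and implicit differentiation, all derivatives of $\varphi$ are bounded and $D^2\varphi\ge c\,\mathrm{Id}$ on any fixed ball, once $\eta_0$ is small. Also $\varphi(0)=0$ and $\nabla\varphi(0)=0$. We obtain

$$I_\xi(r)=\int a(u)\,e\{-r\xi\cdot\omega(u)\}\,du,\qquad\xi\cdot\omega(u)=\xi\cdot\theta+\eta\,\xi_T\cdot u-\eta^2\xi_\nu\varphi(u),$$

where $a$ is supported in $|u|\le1$ and has bounded derivatives of all orders.

Put $\lambda=NK\eta^2$, and define

$$\Omega_\xi=\rho^*(\xi),\qquad b_\xi=\lambda^{-m/2}(1+s/\eta)^{-j}\qquad\text{if }\lambda\ge1,$$

$$\Omega_\xi=\xi\cdot\theta,\qquad b_\xi=(1+N\eta|\xi_T|)^{-j}\qquad\text{if }\lambda<1.$$

We claim that $\beta(r)=e(r\Omega_\xi)I_\xi(r)$ satisfies, for $r\asymp N$ and each fixed $q\ge0$,

$$|\beta^{(q)}(r)|\le CN^{-q}b_\xi. \tag{3.3}$$

There are three cases.

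(i) Suppose $\lambda<1$. Then $\beta(r)$ is the Fourier transform of $a(u)\,e\{r\eta^2\xi_\nu\varphi(u)\}$, evaluated at $r\eta\xi_T$. That function has bounded derivatives in $u$ and $r/N$. This gives (3.3).

(ii) Suppose $\lambda\ge1$ and $s\ge C_0\eta$, where $C_0$ is large. On the support of $a$, the phase $r\xi\cdot\omega(u)$ has gradient of order $\lambda s/\eta$, and its higher derivatives are $O(\lambda)$. Each application of $N\partial_r$ to $\beta$ inserts the factor $2\pi iN\xi\cdot\{\omega_\xi-\omega(u)\}$. This factor and its derivatives in $u$ are $O\{\lambda(s/\eta)^2\}$. Integration by parts in $u$ gains any power of $\lambda s/\eta$, and (3.3) follows.

(iii) Suppose $\lambda\ge1$ and $s<C_0\eta$. Then $\xi_\nu\asymp K$, and $\omega_\xi=\omega(u_0)$ with $|u_0|\le C_0$. The function $\Phi(u)=\xi\cdot\{\omega_\xi-\omega(u)\}/(K\eta^2)$ has bounded derivatives, satisfies $D^2\Phi\ge c\,\mathrm{Id}$, and vanishes with its gradient at $u_0$. We have

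$$N^q\beta^{(q)}(r)=(2\pi i\lambda)^q\int a\,\Phi^q\,e(rK\eta^2\Phi)\,du .$$

The amplitude vanishes to order $2q$ at $u_0$, so the first $q$ terms of the stationary phase expansion are zero [Hörmander (1990), Theorem 7.7.5]. The integral is therefore $O(\lambda^{-q-m/2})$, which proves (3.3).

Now $e(r\Omega_\xi)T_\xi(r)=\int\psi(v)\,e(-\delta v\Omega_\xi)\,\beta(r+\delta v)\,dv$. Integration by parts in $v$ gains any power of $1+\delta|\Omega_\xi|$. If $\lambda\ge1$, then $\Omega_\xi\asymp K$. If $\lambda<1$, then $K\le C(|\Omega_\xi|+|\xi_T|)$, because $\theta\cdot\nu\ge c$. Since $\delta\le1\le N\eta$, in that case

$$1+\delta K\le C(1+\delta|\Omega_\xi|)(1+N\eta|\xi_T|).$$

As $j$ in (3.3) is arbitrary, it follows in both cases that $e(r\Omega_\xi)T_\xi(r)$ satisfies (3.3) with the extra factor $(1+\delta K)^{-j}$.

Majorize the indicator of $J$ by a smooth function which varies on the scale $M$ and is supported where $r\asymp N$. Expand the square in $V_K$ and integrate twice by parts in $r$, noting that $M\le CN$. This gives

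$$V_K\le C(1+\delta K)^{-2j}\int_\Sigma\ \sum_{\xi,\xi'}\frac{b_\xi\,b_{\xi'}}{(1+M|\Omega_\xi-\Omega_{\xi'}|)^2}\,d\sigma(\theta).$$

Suppose $\lambda\ge1$. Then the frequencies $\Omega_\xi$ do not depend on $\theta$, and we extend the sum to all of $\mathscr A_K^2$. For large $j$,

$$\int b_\xi b_{\xi'}\,d\sigma\le C\lambda^{-m}\eta^m\bigl(1+|\omega_\xi-\omega_{\xi'}|/\eta\bigr)^{-d}.$$

Split the two differences dyadically, and use (3.1) and the doubling property. The resulting series $\sum L_1^{-1}L_2^{m-d}$ converges. Hence

$$V_K\le C(1+\delta K)^{-2j}\,K(N\eta)^{-m}\,P_{\rho^*}(K,M^{-1}). \tag{3.4}$$

Suppose $\lambda<1$. The linear map $\xi'\mapsto(\xi'_T,\xi'\cdot\theta)$ is uniformly nonsingular, and $M\ge1$ and $N\eta\ge1$. So, for fixed $\theta$ and $\xi$, the sum over $\xi'$ is at most $Cb_\xi$. The integral of $b_\xi$ over those $\theta$ for which $\xi$ is retained is at most $C(N\eta K)^{-m}$. Summing over $\xi$ and using the lower bound in (3.2), we obtain (3.4) again.

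The lemma follows, since $\sum_K(\delta K)^{1/2}(1+\delta K)^{-j/2}\le C$ when $K$ runs through powers of 2. □

Let $P=\max(P_\rho,P_{\rho^*})$, and for $D\ge1$ define

$$U(D)=\sup_{K\ge1}\ \min\{1,(D/K)^d\}\,P(K,K^{-1}).$$

This function is nondecreasing. By (3.2),

$$c\le U(D)\le C(1+D\eta)^m. \tag{3.5}$$

LEMMA 3.2. *Whenever $1\le D\le R$,*

$$P(R,D^{-1})\le C\bigl\{(R\eta)^m/D+U(D)\bigr\}, \tag{3.6}$$

$$U(R)\le C_1\bigl\{(R\eta)^m/D+U(D)\bigr\}. \tag{3.7}$$

PROOF. If $R\eta<1$, then (3.6) follows from (3.2) and (3.5). Otherwise, apply Lemma 3.1 with $N=R$, $\delta=D^{-1}$ and a sufficiently large $A_0$. Choose $J$ to have length at least $R$, and to contain $[\rho(z)-1,\rho(z)+1]$ for every $z\in\mathscr A_R$. By doubling, $P(K,R^{-1})\le C(1+K/D)P(K,K^{-1})$. Taking $j\ge d+1$ gives $\delta(R\eta)^mV\le CU(D)$.

Consider a pair in $\mathscr A_R^2$ that meets the tolerances $\delta/16$ and $\eta/4$. It contributes at least $c\,\delta\eta^m\{\delta(R\eta)^m\}^{-2}$ to $\int_J\int_\Sigma Z^2$. All contributions are nonnegative, and the integral is at most $CR(1+V)$. By doubling,

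$$P_\rho(R,\delta)\le C\delta(R\eta)^m(1+V)\le C\{(R\eta)^m/D+U(D)\}.$$

The same argument applies to $\rho^*$, which proves (3.6).

For (3.7), note that $P(K,K^{-1})\le U(D)$ if $K\le D$. If $K>D$, then $P(K,K^{-1})\le P(K,D^{-1})$, to which (3.6) applies. Finally, $\min\{1,(R/K)^d\}K^m\le R^m$. □

We now iterate (3.7). Put $X(D)=D^{m-1}\eta^m$, a nondecreasing function of $D$. By (3.5), $U(D)\le C$ for $D\le\eta^{-1}$. If $D>\eta^{-1}$ and $X(D)\le1$, then $DX(D)=(D\eta)^m$ lies in $(1,D]$, and so

$$U(D)\le C_1\bigl[1+U\{DX(D)\}\bigr]. \tag{3.8}$$

Suppose $X(D)\le D^{-\epsilon}$. Each use of (3.8) multiplies the argument by at most $D^{-\epsilon}$, where $D$ is the starting value. After at most $1/\epsilon$ steps the argument does not exceed $\eta^{-1}$. Hence

$$U(D)\le C_\epsilon\qquad\text{if }X(D)\le D^{-\epsilon}. \tag{3.9}$$

Next let $m\ge2$. Each use of (3.8) replaces $X$ by $X^m$, and the argument is at most $\eta^{-1}$ as soon as $X\le\eta$. If $X(D)\le\frac12$ this takes $O(\log\log\eta^{-1})$ steps, and so $U(D)\le(\log\eta^{-1})^C$.

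If $X(D)>\frac12$, put $L=4C_1^2$. We may assume $C_1\ge1$ and $\eta_0\le1/L$, so that $D>L$. Then (3.7) gives

$$U(D)\le C_1\{LX(D)+U(D/L)\},\qquad X(D/L)\le X(D)/(4C_1^2).$$

Repeat this until $X\le\frac12$. The number $q$ of steps satisfies $C_1^q\le CX(D)^{1/2}$, and the terms involving $X$ decrease geometrically. Thus $U(D)\le CX(D)+CX(D)^{1/2}(\log\eta^{-1})^C$. In either case, after enlarging $C$,

$$U(D)\le C\{X(D)+(\log\eta^{-1})^C\}\qquad\text{if }m\ge2. \tag{3.10}$$

To finish, observe that

$$P(K,M^{-1})\le C\{(K\eta)^m/M+U(K)\}.$$

For $K\le M$ this holds by the definition of $U$, and for $K>M$ it follows from (3.6). Also $U(K)\le(1+\delta K)^d\,U(\delta^{-1})$. Lemma 3.1 now gives (2.5) with $W=U(\delta^{-1})$, and (3.9) and (3.10) give (a) and (b). □

We return to the graph of a function $g\in\mathscr G$, and assume from now on that $N$ is large and $N\le n\le N+M$. For a half-open dyadic cube $Q\subset\mathscr I$ of side $\ell$, and for $\tau>0$, define the slabs

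$$S^\pm(Q,\tau)=\bigl\{(x,y):x\in Q,\ 0<\pm\{y-g(x)\}<\tau\bigr\}.$$

Call $(Q,\tau)$ *deficient* if one of the two slabs contains fewer than $c_0N^d\ell^m\tau$ vertices. Let $\pi_n(\ell,\tau)$ be the proportion of dyadic cubes of side $\ell$ for which this happens.

LEMMA 3.3. *The constant $c_0>0$ can be chosen so that the following holds whenever $N\ell\ge C$ and $\tau\ge\max(\ell^\gamma,N^{-2})$. If $\tau\ge2/N$, then $\pi_n(\ell,\tau)=0$. Otherwise,*

$$\operatorname{Av}\pi_n(\ell,\tau)\le C\Bigl\{\frac W{N^d\ell^m\tau}+\frac NM\,(N^2\tau)^{-d}\Bigr\}. \tag{3.11}$$

*Here, with $X=\ell^m(N\tau)^{1-m}$, we may take $W=C_\epsilon$ if $X\le N^{-\epsilon}$ and $0<\epsilon\le1$, and $W=X+(\log N)^C$ if $d\ge3$.*

PROOF. If $\tau\ge2/N$, each slab meets at least $(N\ell/2)^m$ columns of the grid, and contains at least $N\tau/2$ vertices of each. So assume $\tau<2/N$. Then $\ell<(2/N)^{1/\gamma}$ is small.

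We first embed pieces of the graph in closed convex surfaces. Fix $t\in\mathscr I$ and put $z_t=(t,g(t))$. By (2.1) and the implicit function theorem, the equation $\rho_1g(x/\rho_1)=y$ defines a homogeneous function $\rho_1(x,y)$ on a cone about $z_t$. It is of class $C^\gamma$ and equals 1 on the graph. The aperture of the cone, and all bounds below, are uniform in $t$ and $g$. On the graph we have $\partial_y\rho_1=-(x\cdot\nabla g-g)^{-1}$, and so near $z_t$,

$$\{1-\rho_1(x,y)\}\big/\{y-g(x)\}\asymp1. \tag{3.12}$$

The matrix $D^2\rho_1(z_t)$ annihilates $z_t$. Differentiating $\rho_1\{x,g(x)\}=1$ twice shows that it is uniformly positive on the tangent plane. Hence $F_1=\frac12\rho_1^2$ has a uniformly positive definite Hessian at $z_t$. By homogeneity, the quadratic form $F_2(z)=\frac12z^TD^2F_1(z_t)z$ agrees with $F_1$ to second order along the ray through $z_t$. Put

$$F_0=F_2+\chi\,(F_1-F_2),$$

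where $\chi$ is a smooth cutoff, homogeneous of degree 0, equal to 1 within angle $\kappa$ of $z_t$ and to 0 beyond angle $2\kappa$. The second term has Hessian $O(\kappa^{\min(1,\gamma-2)})$. For a small fixed $\kappa$, therefore, $D^2F_0\ge c\,\mathrm{Id}$ away from the origin. A bounded number of points $t$ suffice for the graph over every cube of side $\ell$ to lie well inside one of the regions where $\chi=1$ and (3.12) holds. We treat the cubes belonging to one such region.

Let $c_1$ be a small constant, and let $c_2$ be much smaller. Put $\eta=c_2\ell$ and $\delta=c_2N\tau$. Smooth $F_0$ on the unit sphere at scale $\eta$, using a partition of unity and a smooth compactly supported kernel whose moments of orders $1,\dots,k$ vanish. Extend the result by homogeneity, and write it as $\frac12\rho^2$. Then $\rho$ is an $\eta$-regular gauge, with constants that do not depend on $c_2$. Near the piece of graph under consideration,

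$$|\rho-\rho_1|\le C\eta^\gamma\le Cc_2\tau. \tag{3.13}$$

Let $\Sigma_Q$ be the set of $\theta\in\Sigma$ within distance $\ell/4$ of the point of the graph above the center of $Q$. These sets are disjoint, and $\sigma(\Sigma_Q)\ge c\ell^m$. Take $\theta\in\Sigma_Q$ and $r=n(1\mp c_1\tau)$. If $z$ contributes to $Z(r,\theta)$, then

$$|\rho(z/n)-(1\mp c_1\tau)|\le c_2\tau,\qquad|z/n-\theta|\le\eta+Cc_1\tau<\ell/4 .$$

By (3.12) and (3.13), the vertex $z/n$ lies in $S^\pm(Q,\tau)$. Each $z$ contributes at most $C(N^d\ell^m\tau)^{-1}$ to $Z$. So if $c_0$ is small and $(Q,\tau)$ is deficient, then for one of the two signs $Z(r,\theta)\le\frac12\bar Z(\theta)$ throughout $\Sigma_Q$.

For each sign, $r$ ranges within an interval $J\subset[N/2,4N]$ of length between $M$ and $2M$. Thus $\operatorname{Av}\pi_n$ is at most a constant times a sum of boundedly many variances $V$. Theorem 2.4 applies, since $N\eta\ge1$, and gives (3.11). For the values of $W$, note that $\eta^m\delta^{1-m}=c_2X$, and that $c_2N^{-\epsilon}\le\delta^\epsilon$ because $\delta\ge c_2/N$. □

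LEMMA 3.4. *Let $R_n(\tau)$ be the number of vertices with $|y-g(x)|\le\tau$. Then $\operatorname{Av}R_n(\tau)\le CN^d\tau$ for every $\tau>0$.*

PROOF. Fix $i\in\mathbb Z^m$. On the interval of values of $n$ for which $i/n\in\mathscr I$, the function $n\mapsto ng(i/n)$ has derivative between $-C$ and $-B^{-1}$, by (2.1). We must count integers within $n\tau\le2N\tau$ of its value. The number of integers within $2N\tau$ of $y$ has integral $4N\tau$ over each unit interval of $y$. After a change of variable, column $i$ therefore contributes at most $CMN\tau$ to $\int_N^{N+M}R_n(\tau)\,dn$. There are $O(N^m)$ columns. □

We shall twice use the following consequence of the equivalence of norms on polynomials of degree at most $k$. Any cube contains a subcube, smaller by a fixed factor, on which a given nonzero polynomial of this kind has constant sign and has modulus at least half its maximum modulus on the cube.

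PROOF OF THEOREM 2.1. Fix $t$, and let $\mathscr I_t=[t-h,t+h]\cap\mathscr I$. On this interval $g$ differs from its Taylor polynomial $p_0$ by at most $C_2h^\gamma$. Let $R_{n,t}$ be the number of vertices with $x\in\mathscr I_t$ and $|y-g(x)|\le C_2h^\gamma$. Then $p_0$ colors at most $R_{n,t}$ vertices wrongly, and hence so does the fitted polynomial $p$.

Put $E_t=\sup_{\mathscr I_t}|p-g|$ and $\tau_2=h^\gamma+N^{-3/2}M^{-1/2}$, and suppose $E_t$ exceeds a large multiple of $\tau_2$. Apply the property of polynomials to $p-p_0$. It yields a dyadic interval $Q\subset\mathscr I_t$ on which $p-g$ has constant sign and $|p-g|\ge E_t/4$. The length $\ell$ of $Q$ satisfies $ch\le\ell\le h$, and can be taken independent of $t$ and $n$.

Let $\tau$ be the power of 2 in $(E_t/8,E_t/4]$. Every vertex in one of the slabs $S^\pm(Q,\tau)$ is colored wrongly by $p$. So either $c_0N^2\ell\tau\le R_{n,t}$, or $(Q,\tau)$ is deficient. Each $Q$, and each column of vertices, lies within $\mathscr I_t$ for a set of $t$ of measure at most $2h$. Integrating over $t$, we find that

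$$\|\bar g_n-g\|\le C\Bigl\{\tau_2+N^{-2}R_n(C_2h^\gamma)+\sum_{\tau_2\le\tau<2/N}\tau\,\pi_n(\ell,\tau)\Bigr\},$$

where $\tau$ runs through powers of 2.

By Lemma 3.4, the second term has average $O(h^\gamma)$. The sum has $O(\log N)$ terms. If it is not empty, then $X=\ell\le(2/N)^{1/\gamma}$, so that $W$ is bounded in Lemma 3.3. The average of the sum is therefore at most

$$C\sum_\tau\bigl\{(N^2h)^{-1}+(MN^3\tau)^{-1}\bigr\}\le C\bigl\{(N^2h)^{-1}\log N+N^{-3/2}M^{-1/2}\bigr\}.$$

This proves (2.2). □

PROOF OF THEOREM 2.2. Put $\tau_1=N^{-d\gamma/(\gamma+m)}$ and $\alpha=\min(1,m/\gamma)$. We first show that, for dyadic $\ell$ with $\tau=\ell^\gamma\ge\tau_0$,

$$\operatorname{Av}\pi_n(\ell,\ell^\gamma)\le C(\tau_0/\tau)^{1+\alpha}. \tag{3.14}$$

Lemma 3.3 applies, because $\tau\ge N^{-2}$ and $N\ell\ge N^{1-2/\gamma}$. We may assume $\tau<2/N$. The last term in (3.11) is at most $(\tau_0/\tau)^d$, and the first equals $W(\tau_1/\tau)^{1+m/\gamma}$.

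If $d=2$, then $X=\ell\le(2/N)^{1/\gamma}$, and $W$ is bounded. If $d\ge3$, then $X=N^{1-m}\tau^{m/\gamma+1-m}$ is decreasing in $\tau$, and equals $(N^2\tau_1)^{-m}$ at $\tau=\tau_1$. When $\gamma<\gamma_*$ this is a negative power of $N$, and again $W$ is bounded. When $\gamma\ge\gamma_*$, take $W=X+(\log N)^C$. The first term in (3.11) becomes

$$(N^2\tau)^{-m}+(\log N)^C(\tau_1/\tau)^{1+m/\gamma}.$$

Here $(N^2\tau)^{-m}\le(\tau_0/\tau)^2$. The logarithm is absorbed by $\Lambda$ if $\gamma=\gamma_*$. If $\gamma>\gamma_*$, it is absorbed because $\tau_0/\tau_1$ exceeds a positive power of $N$. This proves (3.14).

For $f\in\mathscr H$, let $H_n(f)$ be the number of vertices colored differently by $f$ and $g$. We claim that

$$\|f-g\|\le CN^{-d}H_n(f)+\Delta_n\quad\text{for all }f\in\mathscr H,\qquad\operatorname{Av}\Delta_n\le C\tau_0, \tag{3.15}$$

where $\Delta_n$ does not depend on $f$.

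Choose a fixed integer $q$ such that, in the property of polynomials, the subcube of a dyadic cube can be taken dyadic and smaller by the factor $2^{-q}$. Let $\ell_0$ be the least power of 2 with $(2^{-q}\ell_0)^\gamma\ge\tau_0$. Let $A\ge2B$ be a large constant. Call a dyadic cube $Q$ of side $\ell\ge\ell_0$ *active* if $\sup_Q|f-g|>A\ell^\gamma$. The unit cube is not active. The maximal active cubes are disjoint, and $|f-g|\le A\ell_0^\gamma\le C\tau_0$ almost everywhere outside their union.

Let $Q$ be a maximal active cube, of side $\ell$. Its parent is not active, so

$$\int_Q|f-g|\le A2^\gamma\ell^{m+\gamma}. \tag{3.16}$$

On $Q$, the function $f-g$ is within $C\ell^\gamma$ of a polynomial of degree at most $k$, where $C$ does not depend on $A$. If $A$ is large, there is therefore a dyadic subcube $Q'$, of side $\ell'=2^{-q}\ell$, on which $f-g$ has constant sign and $|f-g|\ge\ell^\gamma$. One of the slabs $S^\pm(Q',\ell'^\gamma)$ then lies between the two graphs.

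If $(Q',\ell'^\gamma)$ is not deficient, the right-hand side of (3.16) is at most $CN^{-d}$ times the number of vertices in that slab. These cubes contribute at most $CN^{-d}H_n(f)$ in total. For the remaining cubes we use (3.16) directly. This gives the first part of (3.15), with

$$\Delta_n=C\tau_0+C\sum_{\ell'\text{ dyadic}:\ \tau_0\le\ell'^\gamma\le1}\ell'^\gamma\,\pi_n(\ell',\ell'^\gamma).$$

By (3.14), the average of the sum is dominated by a geometric series with sum $O(\tau_0)$. So (3.15) holds. The case $H_n(f)=0$ is the second assertion of the theorem.

For the first assertion, put

$$L(f)=\sum_vY_v\bigl[I\{y\le f(x)\}-I\{y\le g(x)\}\bigr],\qquad\zeta(f)=L(f)-EL(f).$$

Then $-BH_n(f)\le EL(f)\le-B^{-1}H_n(f)$. Choose $f_0\in\mathscr N_n$ with $\sup_{\mathscr I}|f_0-g|\le\tau_1$. Since $L(\hat g_n)\ge L(f_0)$,

$$(2B)^{-1}H_n(\hat g_n)\le\max_{f\in\mathscr N_n}\bigl\{\zeta(f)-(2B)^{-1}H_n(f)\bigr\}-L(f_0).$$

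Take $s=(2B^2)^{-1}$. By (2.3), $E\exp[s\{\zeta(f)-(2B)^{-1}H_n(f)\}]\le1$ for each $f$. By Jensen's inequality, the expected maximum is at most $s^{-1}\log\#\mathscr N_n$. The entropy bound for Hölder classes [Kolmogorov and Tikhomirov (1961)] gives $\log\#\mathscr N_n\le C\tau_1^{-m/\gamma}=CN^d\tau_1$. Moreover, $-EL(f_0)\le BR_n(\tau_1)$. Lemma 3.4 now shows that $\operatorname{Av}EH_n(\hat g_n)\le CN^d\tau_1$, and (3.15) completes the proof. □

PROOF OF THEOREM 2.3. For each of the two terms we give a prior on $\mathscr G$, not depending on $n$, whose Bayes risk is at least of the required order for every $n\in[N,2N]$. The theorem then follows by Fubini's theorem.

For $d\le r\le d+1$, let $g_r(x)=-(r^2-|x|^2)^{1/2}$ on $\mathscr I$, extended smoothly to $\mathbb R^m$ with uniform bounds. If $B$ is large, these functions belong to $\mathscr G$, and so do their perturbations of sufficiently small $C^\gamma$ norm. Under $g_r$, a vertex $z/n$ is white exactly when its last coordinate is negative and $|z|^2\ge n^2r^2$. So the data depend on $r$ only through $\lceil n^2r^2\rceil$. Let $r$ be uniformly distributed. Given that integer, $r$ is uniform on an interval of length at least $cN^{-2}$, except for at most two values of the integer. Since $\|g_r-g_{r'}\|\ge|r-r'|$, the Bayes risk is at least $cN^{-2}$.

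For the other term we use the usual hypercube construction, as in Korostelev and Tsybakov (1993), together with a vertical shift. Take a dyadic $\ell\asymp N^{-d/(\gamma+m)}$. For each dyadic cube $Q$ of side $\ell$, let $\phi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in the interior of $Q$. Put

$$g=g_d+c_3T+c_3\ell^\gamma\sum_Q\beta_Q\phi_Q ,$$

where $T$ is uniform on $[0,1]$, each $\beta_Q$ is uniform on $\{0,1\}$, and all are independent. For small $c_3$ we have $g\in\mathscr G$.

Whether a given column over $Q$ contains a vertex whose color depends on $\beta_Q$ is determined by $T$. Provided $c_3N\ge1$, this event has probability at most $2nc_3\ell^\gamma$. There are at most $C(N\ell)^m$ such columns, and $N^d\ell^{m+\gamma}\asymp1$. So if $c_3$ is small, then with probability at least $\frac12$ no color depends on $\beta_Q$. For such values of $T$, any estimator has expected $L^1$ error at least $c\ell^{m+\gamma}$ on $Q$. Summing over $Q$ gives a Bayes risk of at least $c\ell^\gamma\asymp N^{-d\gamma/(\gamma+d-1)}$. □
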